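# Which contact comes first? A phase transition in contact tracing with waning infectiousness

Claude

*Autonomous unpublished manuscript*

## Abstract

When an infected case names their contacts, a tracer must decide whom to call first. If infectiousness wanes, the earliest contacts are the likeliest to be infected, while the latest gain the most from treatment. In this work we study this choice in the bivariate model of Meister and Kleinberg, where an infectiousness $p$ decays at rate $\alpha$ and the benefit of treatment decays at rate $\beta$. For a case exposed $h$ steps ago, the top-priority contact is one met $\Theta(h)$, $\Theta(\sqrt h)$, $\Theta(\log h)$ or $O(1)$ steps after that exposure. We determine which for every choice of parameters.

The boundaries are $\alpha=\beta$ and $p=e^\beta-1$, whatever the distribution of the number of contacts. When $\alpha<\beta$ and $p>e^\beta-1$, every policy that queries only most recent or least recent contacts loses a factor exponential in $h$. In this regime, as $\alpha\to0$, an entropy equation locates the best contact exactly.

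## 1 Introduction

A contact tracing interview produces a dated list of people. With limited staff, the list must be worked through in some order, and each positive test produces a new list. Meister and Kleinberg [7] model this process on a tree of exposures and show that an index policy is optimal.

They then study the structure of this policy. If the probability of infection is constant, the most recent contact goes first. If it decays exponentially with calendar time, the optimal ordering is *interleaved*: the next query is always a most recent or a least recent contact.

Their third model, the *bivariate* model, lets each person's infectiousness decay from the time of their own exposure. A contact then has two coordinates. Its *recency* says how long ago it was exposed, and its *span* says how long its parent had been infected at that time. Contacts of equal recency are compared in [7], as are contacts of equal span in a restricted setting.

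Neither comparison applies to the list from a single interview. Along that list, recency and span have a constant sum, so a gain in one is a loss in the other. This suggests a basic question: *among the contacts of one case, which comes first?* One might expect the answer to be an end of the list, as in the other two models. Indeed, the expected immediate benefit of a query is monotone along the list, in a direction set by the sign of $\alpha-\beta$.

We show that the answer also depends on a second quantity,

$$\rho=\frac{p}{e^\beta-1}=\sum_{t\ge1}p\,e^{-\beta t}.$$

This resembles a reproduction number, with the number of contacts replaced by the tracer's discounted supply of queries. Suppose $\alpha<\beta$, so that immediate benefit favors the latest contact. If $\rho<1$, the best contact stays within a bounded distance of the latest one. If $\rho>1$, it stays within a bounded distance of the *earliest* one, and this distance is of order $1/\alpha$ when $\alpha$ is small. The tracer does best by moving toward the present in strides of moderate length.

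**Paper Organization.** Section 2 gives a small example, Section 3 the model, and Section 4 the results. Section 5 sets up the optimal policy, and Sections 6–8 analyze it. Section 9 lists open questions. The appendix treats contacts of equal span.

### 1.1 Further Related Work

The closest work is [7]. For the bivariate model it proves that nodes of equal recency are queried by increasing span. It also proves that nodes of equal span are queried by recency, provided that the contact distribution is Bernoulli, recencies are at most 2, and $\beta$ is large. We know of no later structural results for this model. Tracing during an ongoing epidemic is studied in [8], and interview priorities are compared in a modeling study in [13].

Index policies are optimal for branching bandits by work of Weiss [11] and Keller and Oldale [5]. Choo et al. [3] compute the indices on forests in polynomial time and apply them to disease testing. These results give the index of any one node, whereas we ask how the priority ordering behaves as the tree grows.

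Our Lemma 1 is a form of Whittle's retirement formula [12], as used in [5, 3], and is not new. We write it with capped values, following Weber [10], Kleinberg, Waggoner and Weyl [6], and, for undiscounted search on trees, Zhang [14]; see also [2, 4]. Search on trees with random edge weights has been analyzed, with different objectives, by Aldous [1] and Pemantle [9].

## 2 Example

Suppose everyone meets one person per day. A person infected $\Delta$ days ago transmits with probability $(2/3)^\Delta$, and the benefit of treatment halves each day. A case exposed three days ago names contacts $x,y,z$.

| Contact | Recency | Span | Expected immediate benefit | Index |
|---|---|---|---|---|
| $x$ | 2 | 1 | $1/6\approx0.167$ | $11/42\approx0.262$ |
| $y$ | 1 | 2 | $2/9\approx0.222$ | $10/33\approx0.303$ |
| $z$ | 0 | 3 | $8/27\approx0.296$ | $8/27\approx0.296$ |

The indices follow from equation (1) below. They measure discounted benefit per discounted query. For instance, querying $y$ and then, if $y$ is infected, its child gives

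$$\frac{\frac29+\frac49\cdot\frac12\cdot\frac23}{1+\frac49\cdot\frac12}=\frac{10}{33}.$$

Contact $x$ is the likeliest to be infected and has the most descendants. Contact $z$ has the best immediate return. Yet the optimal first query is $y$. The margin here is small, but we will see that the loss from ignoring the middle of the list can be exponential.

## 3 Model

We use the bivariate model of [7], writing $p$ for their $p_T$. Fix $p\in(0,1]$, $\alpha,\beta>0$, and a distribution $D$ on $\{0,1,2,\dots\}$ that is not concentrated at $0$. We make no moment assumption on $D$.

**Phase 1.** An infected node of recency $h$ has, for each $1\le\Delta\le h$, a group of $Z\sim D$ children of *type* $(h-\Delta,\Delta)$. The two coordinates are the recency and the span. Each such child is infected with probability $pe^{-\alpha\Delta}$. All group sizes and infections are independent.

**Phase 2.** The spread has stopped. The tracer holds a *frontier* of nodes, sees their types, and queries one on each step until none remain. A queried node leaves the frontier. If it is infected, its children enter the frontier.

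**Defining the objective.** An infected node of recency $j$ queried on step $t$ yields benefit $e^{-\beta(j+t)}$, and an uninfected node yields nothing. The *value* of a policy is its expected total benefit. Let $U_h$ be the optimal value when tracing starts by querying a single infected node of recency $h$ on step $0$.

Each type has an index $\nu(j,\Delta)$, and the optimal policies are those that always query a node of largest index (Lemma 1). The indices do not depend on the length of Phase 1, so we allow any recency. Define

$$\Delta_h\in\arg\max_{1\le\Delta\le h}\nu(h-\Delta,\Delta).$$

Thus $\Delta_h$ is the span of the contact that goes first whenever such a contact is on the list. Our results hold for every way of breaking ties.

**Notation.** Put

$$\delta=e^{-\beta},\qquad a=e^{-\alpha},\qquad r=\frac\delta a,\qquad \rho=\frac{p\delta}{1-\delta},\qquad g(L)=\ln\frac{\rho}{1+\rho a^L}.$$

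Let $\theta=\mathbb E\,\delta^Z\in(0,1)$. Let $N$ be geometric, with $\Pr[N=l]=(1-\theta)\theta^l$ for $l\ge0$, and let $\mu=\mathbb EN=\theta/(1-\theta)$. Unless stated otherwise, asymptotics are as $h\to\infty$ with $p,\alpha,\beta,D$ fixed.

## 4 Overview of results

### 4.1 The first contact

Our main result covers the whole parameter space.

**Theorem 1.** *For every contact distribution $D$, the span $\Delta_h$ behaves as follows.*

| | $\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|
| $\alpha<\beta$ | $h-O(1)$ | $\Theta(h)$ | $O(1)$ |
| $\alpha=\beta$ | $(1+o(1))\sqrt{2h\ln(1/\rho)/\alpha}$ | $\Theta(\log h)$ | $O(1)$ |
| $\alpha>\beta$ | $O(1)$ | $O(1)$ | $O(1)$ |

*Moreover, if $\alpha\le\beta$ and $\rho>1$, then $\Delta_h\ge\frac1\alpha\ln\frac{\rho}{\rho-1}$ for all large $h$.*

### 4.2 Trading recency against span

Next we compare arbitrary types.

**Theorem 2.** *The limit $\kappa=-\lim h^{-1}\ln U_h$ exists, and $\ln\nu(h,\Delta)=-\alpha\Delta-\kappa h+o(h)$ uniformly in $\Delta$. Moreover,*

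$$\max\Big\{\alpha-\beta,\ \sup_{L\ge1}\frac{g(L)}{L+\mu}\Big\}\ \le\ \alpha-\kappa\ \le\ \max\Big\{\alpha-\beta,\ \sup_{L\ge1}\frac{g(L)}{L}\Big\},$$

*where $L$ ranges over the integers. In particular, $\kappa=\min(\alpha,\beta)$ if $\rho\le1$, and $\kappa<\alpha$ if $\rho>1$.*

So a step of recency is asymptotically worth $\kappa/\alpha$ steps of span. This rate never exceeds one, however steep the discounting, although immediate benefit would suggest the rate $\beta/\alpha$.

The two bounds meet as contacts become abundant, since then $\mu\to0$. When infectiousness wanes slowly, we obtain both the rate and the first contact for every $D$.

**Theorem 3.** *Fix $p,\beta,D$ with $\rho>1$. Let $k$ be the unique solution in $(0,1)$ of*

$$-k\ln k-(1-k)\ln(1-k)=k\ln\rho .$$

*Then*

$$\lim_{\alpha\to0}\frac\kappa\alpha=k\qquad\text{and}\qquad\lim_{\alpha\to0}\ \limsup_{h\to\infty}\ \Big|\alpha\Delta_h-\ln\frac{\rho k}{1-k}\Big|=0 .$$

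In this limit, the tracer should start with the contact whose probability of infection is $(e^\beta-1)(1-k)/k$. For example, $\rho=4$ gives $k=1/2$. The first call then goes to someone met when the case's infectiousness had fallen to a quarter of its peak.

### 4.3 Extremal policies

Call a policy *extremal* if each query has the smallest or the largest recency in the frontier. The choice between the two may be adaptive, so every interleaved ordering of recencies is extremal. Call a policy *myopic* if each query maximizes the expected immediate benefit.

**Theorem 4.** *Let $\alpha<\beta$, and start from one infected node of recency $h$. If $\rho\le1$, querying the most recent node first has value $\Omega(U_h)$. If $\rho>1$, every extremal policy and every myopic policy has value at most $e^{-(\alpha-\kappa)h+o(h)}U_h$, where $\alpha-\kappa>0$.*

### 4.4 Types of the same span

The same methods remove two restrictions from the monotonicity theorem of [7].

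**Theorem 5.** *If $e^\beta\ge2/(1-e^{-\alpha})$, then $\nu(h+1,\Delta)<\nu(h,\Delta)$ for every $D$ and all $h,\Delta\ge0$.*

The earlier result assumes $D=\mathrm{Ber}(c)$, recencies in $\{0,1,2\}$, and the stronger bound $e^\beta>2(1+cpe^{-\alpha})/(1-e^{-\alpha})$.

### 4.5 Summary of techniques

Any chain of transmissions from recency $h$ to recency $j$ carries the factor $a^{h-j}$, however many people it passes through. We divide this factor out.

Now suppose the tracer tests contacts of span about $L$ until one is positive, and then repeats from that person. With $q=pa^L$, each repetition multiplies the rescaled value by about

$$a^{-L}\cdot\frac{\delta q}{1-\delta+\delta q}=e^{g(L)}.$$

This factor increases to $\rho$ as $L$ grows, so repeated strides pay off exactly when $\rho>1$. Lemma 2 bounds the optimal policy above and below by recursions built on this factor. Most of our results come from playing these bounds against each other.

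## 5 The optimal policy

### 5.1 Defining the optimal policy

We define numbers $s(j,\Delta)$ and nonnegative random variables $X_{j,\Delta}$ and $Y_j$ by induction on $j$, starting from $Y_0=0$. For $z\ge0$ let

$$w_j(z)=\rho\,\mathbb E(Y_j-z)_+,\qquad f_j(z)=r^j+w_j(z),\qquad u_j=f_j(0).$$

The function $f_j$ is positive, non-increasing and $\rho$-Lipschitz. Hence the first equation below has a unique solution, and the second defines the index:

$$s(j,\Delta)=f_j\big(a^\Delta s(j,\Delta)\big),\qquad \nu(j,\Delta)=p\,a^{j+\Delta}s(j,\Delta).\tag{1}$$

Using a random choice independent of $Y_j$, let

$$X_{j,\Delta}=\begin{cases}s(j,\Delta)&\text{with probability }1-\delta,\\ \min\{s(j,\Delta),\,a^{-\Delta}Y_j\}&\text{with probability }\delta pa^\Delta,\\ 0&\text{otherwise.}\end{cases}$$

Call the first outcome a *hit*. To define $Y_h$, draw the children of an infected node of recency $h$. Give each child an independent copy of the variable $X$ for its type, and take the maximum. An empty maximum is $0$.

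For $z\le s=s(j,\Delta)$, the definition gives $\mathbb E(X_{j,\Delta}-z)_+=(1-\delta)\big[s-z+w_j(a^\Delta z)-w_j(a^\Delta s)\big]$. By (1), for all $z\ge0$,

$$\mathbb E(X_{j,\Delta}-z)_+=(1-\delta)\big(f_j(a^\Delta z)-z\big)_+ .\tag{2}$$

**Lemma 1.** *A policy is optimal if and only if, almost surely, it always queries a node of largest index. Moreover, $U_h=a^hu_h$.*

*Proof.* Give each node $v$ of type $(j,\Delta)$ in a frontier $S$ an independent variable $V_v$ distributed as $pa^{j+\Delta}X_{j,\Delta}$. Let $\Phi(S)=\mathbb E\max_{v\in S}V_v/(1-\delta)$.

Fix $v\in S$ of type $(j,\Delta)$. Let $R$ be the maximum over the other nodes, and put $\Psi(x)=pa^{j+\Delta}f_j\big(x/(pa^j)\big)$. By (2),

$$\Phi(S)=\mathbb E\Big[\frac R{1-\delta}+(\Psi(R)-R)_+\Big].$$

If $v$ is queried, the expected immediate benefit plus $\delta$ times the expected next value of $\Phi$ is

$$pa^\Delta\delta^j+\frac\delta{1-\delta}\,\mathbb E\big[R+pa^\Delta(pa^jY_j-R)_+\big]=\mathbb E\Big[\frac R{1-\delta}+\Psi(R)-R\Big].$$

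This falls short of $\Phi(S)$ by $\mathbb E(R-\Psi(R))_+$. The shortfall is zero exactly when $R\le\nu(j,\Delta)$ almost surely. Each node's variable is at most its index, and equals it with positive probability. So the shortfall is zero exactly when $v$ has largest index.

From a given start only finitely many types occur, so $\Phi$ is bounded. By telescoping, the value of any policy is $\Phi(S)$ minus its expected discounted sum of shortfalls. This proves the first claim, and gives $U_h=\delta^h+\frac{\delta}{1-\delta}pa^h\,\mathbb EY_h=a^hu_h$. ∎

### 5.2 Analyzing the optimal policy

Write $X\preceq X'$ if $\mathbb E(X-z)_+\le\mathbb E(X'-z)_+$ for all $z\ge0$. This order is preserved under maxima of independent variables, because

$$(\max\{X,R\}-z)_+=(R-z)_++(X-\max\{R,z\})_+ .\tag{3}$$

Siblings share the factor $pa^{j+\Delta}$ in (1). Therefore $\Delta_h$ attains

$$m_h=\max_{1\le\Delta\le h}s(h-\Delta,\Delta).$$

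Set $m_h=0$ for $h\le0$ and $u_h=0$ for $h<0$. The *descent from $h$* is the sequence $h_0=h$, $h_{i+1}=h_i-\Delta_{h_i}$, stopped when it reaches $0$.

**Lemma 2.** *The quantities $w_h(z)$ and $m_h$ are non-decreasing in $h$, with $w_1(0)>0$ and $m_1=1$. For all $j,\Delta\ge0$ and $1\le L\le h$,*

$$\frac{u_j}{1+\rho a^\Delta}\le s(j,\Delta)\le u_j\le r^j+\rho m_j,\tag{4}$$

$$m_h\le r^{h-\Delta_h}+e^{g(\Delta_h)}\,m_{h-\Delta_h},\tag{5}$$

$$w_h(0)\ge e^{g(L)}\,\mathbb E\,u_{h-L-N}.\tag{6}$$

*If $\alpha\le\beta$, put $\eta=0$ when $\alpha=\beta$ and $\eta=1$ otherwise. Then also*

$$m_h\ge\frac{r^{h-L}+\rho\,(\mathbb E\,m_{h-L-N}-\eta)}{1+\rho a^L}.\tag{7}$$

*Proof.* By (1) and (2), $s(j,\Delta)\le s(j,\Delta+1)$ and $X_{j,\Delta}\preceq X_{j,\Delta+1}$. Passing from a parent of recency $h$ to one of recency $h+1$ raises each child's span by one and adds one group. Thus $m_h\le m_{h+1}$ and $Y_h\preceq Y_{h+1}$. The claims for $h=1$ follow from $s(0,\Delta)=1$.

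We have $u_j-\rho z\le f_j(z)\le u_j$ and $Y_j\le m_j$, which give (4). The bound on $Y_j$ also shows that $s=s(j,\Delta)$ satisfies $s\le r^j+\rho(m_j-a^\Delta s)_+$. Hence

$$s\le\max\Big\{r^j,\ \frac{r^j+\rho m_j}{1+\rho a^\Delta}\Big\}\le r^j+e^{g(\Delta)}m_j,$$

which gives (5).

Each group of children contains a hit with probability $1-\theta$, independently of the other groups. Take any list $\tau_0,\tau_1,\dots$ of distinct child types of a node of recency $h$. Considering the first group on the list that contains a hit, we get

$$\mathbb EY_h\ge\sum_l(1-\theta)\theta^l\,s(\tau_l).\tag{8}$$

Listing the spans $L,L+1,\dots,h$ and applying (4) gives (6).

For (7), let $j=h-L$ and $0\le l<j$. Suppose the type $(i,\Delta)$ attains $m_{j-l}$, and put $z=m_{j-l}-\eta\ge0$. For $0\le t\le l$, monotonicity gives

$$f_{i+t}(a^{\Delta+l-t}z)\ge r^i-\eta+w_i(a^\Delta m_{j-l})=z.$$

So $s(i+t,\Delta+l-t)\ge z$. These are $l+1$ distinct child types of a node of recency $j$. Listing all its child types by decreasing $s$, we obtain $\mathbb EY_j\ge\mathbb E\,m_{j-N}-\eta$ from (8). Finally, $m_h\ge s(j,L)\ge u_j/(1+\rho a^L)$. ∎

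## 6 The first contact

We prove Theorem 1 one region at a time. The square-root case is the most delicate and comes last.

### 6.1 The case $\alpha>\beta$

Starting from recency $j+1$, the tracer can postpone all nodes of recency $0$ and imitate an optimal policy for recency $j$. Hence $U_{j+1}\ge\delta U_j$, that is, $u_{j+1}\ge ru_j$. By (4),

$$m_h\le u_{h-\Delta_h}\le r^{1-\Delta_h}u_{h-1}\le r^{1-\Delta_h}(1+\rho a)\,m_h .$$

Therefore $\Delta_h\le1+\ln(1+\rho a)/(\alpha-\beta)$ for every $h$. ∎

### 6.2 The case $\alpha<\beta$, $\rho\le1$

By (5) and monotonicity, $(1-e^{g(\Delta_h)})m_h\le r^{h-\Delta_h}$. Since $m_h\ge1$ and $g<0$,

$$1-e^{g(\Delta_h)}\le r^{h-\Delta_h}.$$

If $\rho<1$, the left side is at least $1-\rho$. Thus $h-\Delta_h\le\frac{1}{\beta-\alpha}\ln\frac1{1-\rho}$.

If $\rho=1$, the left side is at least $a^{\Delta_h}/2$. Thus $\Delta_h\ge(1-\alpha/\beta)h-(\ln2)/\beta$. ∎

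### 6.3 The case $\alpha\le\beta$, $\rho>1$

Choose $x_0>0$ and a positive integer $K$, depending only on $\rho$ and $\theta$, so that

$$\sigma=\frac{\rho(1-\theta^{K+1})}{(1+\rho e^{-x_0})^2}>1 .$$

Let $L=\lceil x_0/\alpha\rceil$. Restricting (6) to the event $N\le K$ gives

$$w_i(0)\ge\sigma(1+\rho a^L)\,w_{i-L-K}(0)\qquad(i\ge L+K).$$

In particular $w_h(0)\to\infty$, and so $m_h\to\infty$ by (4).

Put $W=w_{h-2L-K}(0)$. The last display and (4) give $s(h-L,L)\ge\sigma W$. On the other hand, every $\Delta\ge2L+K$ has $s(h-\Delta,\Delta)\le u_{h-\Delta}\le1+W$. Since $W\to\infty$, we have $\Delta_h<2L+K$ for large $h$.

By (5), $e^{g(\Delta_h)}\ge1-1/m_h$. As $\Delta_h$ takes finitely many values, $g(\Delta_h)\ge0$ for large $h$. Rearranging, for all large $h$,

$$\frac1\alpha\ln\frac\rho{\rho-1}\le\Delta_h<2\lceil x_0/\alpha\rceil+K.\tag{9}$$

This also proves the last sentence of Theorem 1. ∎

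### 6.4 The case $\alpha=\beta$, $\rho=1$

Here (5) gives $m_h\le1+m_{h-\Delta_h}$, so $m_h\le h$. Choose $L=O(\log h)$ with $h(a^L+\theta^L)\le1/4$. For $2L\le i\le h$, (7) gives

$$m_i\ge(1-a^L)\big(1+(1-\theta^L)m_{i-2L}\big)\ge m_{i-2L}+\tfrac12 .$$

Thus $m_h\ge m_{h-6L}+3/2$ for large $h$, which forces $\Delta_h<6L$.

The same display gives $m_h=\Omega(h/\log h)$. By (5), $m_h\le1+m_h/(1+a^{\Delta_h})$, so $a^{\Delta_h}\le2/m_h$. Hence $\Delta_h=\Omega(\log h)$. ∎

### 6.5 The case $\alpha=\beta$, $\rho<1$

**Understanding the trade-off.** In this case all siblings have the same expected immediate benefit, and $m_h$ converges to $1/(1-\rho)$. The best span is decided by the speed of this convergence. Write

$$d_h=1-(1-\rho)m_h,\qquad \ell=\ln(1/\rho),\qquad b=\sqrt{2\alpha\ell}.$$

With $j=h-\Delta_h$, inequality (5) becomes

$$d_h\ge\rho\,\frac{d_j+\rho a^{\Delta_h}}{1+\rho a^{\Delta_h}}.$$

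By induction $0<d_h\le1$. So $m_h$ and $u_h$ are at most $1/(1-\rho)$. Putting $J_h=-\ln d_h$ and $C_0=\ln(2/\rho^2)$, we also get

$$J_h\le J_{h-\Delta_h}+\ell,\qquad J_h\le\alpha\Delta_h+C_0.\tag{10}$$

In the other direction, (7) gives

$$d_h\le\rho\,\mathbb E\,d_{h-L-N}+a^L\qquad(1\le L\le h).\tag{11}$$

**Lemma 3.** $J_h=(b+o(1))\sqrt h$.

*Proof.* Along the descent from $h$, (10) gives $J_{h_i}\ge J_h-i\ell$. Since $J_0=0$, the descent has at least $J_h/\ell$ steps. By the second part of (10),

$$\alpha h=\sum_i\alpha\Delta_{h_i}\ge\sum_{i\ge0}(J_h-C_0-i\ell)_+\ge\frac{(J_h-C_0)_+^2}{2\ell}.$$

Thus $J_h\le b\sqrt h+C_0$.

For the lower bound, fix $0<c<b$ and take $L=\lceil b\sqrt h/\alpha\rceil$. For $x\ge0$ we have $\sqrt h-\sqrt{(h-x)_+}\le x/\sqrt h$, and $N$ has an exponential tail. Dominated convergence therefore gives

$$\rho\,\mathbb E\exp\Big(c\sqrt h-c\sqrt{(h-L-N)_+}\Big)+a^Le^{c\sqrt h}\ \longrightarrow\ \rho\,e^{cb/(2\alpha)}<1 .$$

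Choose $H$ so that, for $h\ge H$, the left side is at most $1$ and $L\le h$. Choose $A\ge1$ so that $d_i\le Ae^{-c\sqrt{i_+}}$ for all $i<H$. By (11) and induction, this bound holds for all $i$. Letting $c\to b$ finishes the proof. ∎

By (10) and Lemma 3,

$$\Delta_h\ge(1-o(1))\,b\sqrt h/\alpha\qquad\text{and}\qquad h-\Delta_h\to\infty.\tag{12}$$

Lemma 3 alone does not exclude an occasional longer span. The next lemma shows that a long span must be followed by many others.

**Lemma 4.** *There is a constant $K>0$ such that $\Delta_{h-\Delta_h}\ge\Delta_h-K$ for all large $h$.*

*Proof.* We first show that there is a constant $c>0$ such that, for all large $j$,

$$u_{j+1}-u_j\ge c\,a^{\Delta_j}.\tag{13}$$

Let $\Delta=\Delta_j$ and $i=j-\Delta$. By (12) we may assume that $i\ge1$ and $a^\Delta m_j\le1$.

Condition on the group sizes in the definition of $Y_j$. With probability $\Pr[Z\ge1]^2$, there is both a child of type $(i,\Delta)$ and a child of recency $0$. On this event, pick one child of the first kind, and let $R$ be the maximum of the variables of all other children. Then $R\le m_j=s(i,\Delta)$, and $R\ge1$ with probability at least $1-\delta$.

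Raise the span of the chosen child by one. By (2) and (3), the expected maximum increases by

$$(1-\delta)\,\mathbb E\big[w_i(a^{\Delta+1}R)-w_i(a^\Delta R)\big].$$

A hit in the group of recency $0$ makes $Y_i\ge1$. So $w_i$ has slope at most $-\rho(1-\theta)$ on $[0,1)$, and the increase is at least $(1-\delta)^2\rho(1-\theta)(1-a)a^\Delta$. The remaining changes that turn $Y_j$ into $Y_{j+1}$ cannot decrease the conditional expected maximum, whatever the group sizes. Since $u_{j+1}-u_j=\rho(\mathbb EY_{j+1}-\mathbb EY_j)$, this proves (13).

Now let $j=h-\Delta_h$, and compare the spans $\Delta_h$ and $\Delta_h-1$. By (4),

$$u_j\ge s(j,\Delta_h)\ge s(j+1,\Delta_h-1)\ge\frac{u_{j+1}}{1+\rho a^{\Delta_h-1}}.$$

Hence $u_{j+1}-u_j\le a^{\Delta_h-1}/(1-\rho)$. Together with (13), this bounds $\Delta_h-\Delta_j$ from above by a constant. ∎

*Completing the proof of Theorem 1.* Suppose that, for some $\varepsilon>0$, we have $\Delta_h\ge(1+2\varepsilon)b\sqrt h/\alpha$ for arbitrarily large $h$. Choose $t>0$ with $tK\le\varepsilon b/\alpha$ and $t\ell<b$. Follow the descent from such an $h$ for $n=\lfloor t\sqrt h\rfloor$ steps.

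During these steps $J_{h_i}\ge J_h-n\ell\to\infty$, so all the $h_i$ are large. By Lemma 4, each of the $n$ spans is at least $(1+\varepsilon)b\sqrt h/\alpha$. Then (10) and Lemma 3 give

$$n\ell\ge J_h-J_{h_n}\ge\frac{b\,(h-h_n)}{2\sqrt h}-o(\sqrt h)\ge(1+\varepsilon)n\ell-o(\sqrt h),$$

a contradiction. With (12), this shows that $\Delta_h\sim b\sqrt h/\alpha=\sqrt{2h\ell/\alpha}$. ∎

## 7 Trading recency against span

### 7.1 The decay rate

*Proof of Theorem 2.* We first show that $\kappa$ exists. Start from an infected node of recency $h\ge x$, queried on step $0$. Let $\tau$ be the first step on which an infected node of recency $h-x$ is queried, with $\tau=\infty$ if there is none. Let $A_x\in(0,1]$ be the supremum of $\mathbb E\,\delta^\tau$ over policies.

Queries of recency below $h-x$ can be omitted without increasing $\tau$, and infection probabilities depend only on spans. So $A_x$ does not depend on $h$. Restarting from the node just found shows that $A_{x+y}\ge A_xA_y$. By Fekete's lemma, $-x^{-1}\ln A_x$ has a finite limit $\kappa_0\ge0$. Grouping benefits by recency gives

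$$\max_{0\le x\le h}A_x\delta^{h-x}\le U_h\le\frac1{1-\delta}\sum_{x=0}^hA_x\delta^{h-x}.$$

Thus $\kappa=\min(\beta,\kappa_0)$ exists, and $\alpha-\kappa=\lim h^{-1}\ln u_h$. By (1) and (4), the ratio $\nu(h,\Delta)/(pa^\Delta U_h)$ lies in $[1/(1+\rho),1]$. This proves the claim about indices.

For the upper bound, let $\lambda=\max\{\alpha-\beta,\ \sup_Lg(L)/L\}$. Since $g$ is bounded, $\lambda\ge0$. By (5),

$$m_h\le e^{\lambda h}+e^{\lambda\Delta_h}m_{h-\Delta_h}.$$

Induction gives $m_h\le he^{\lambda h}$, and (4) gives $\alpha-\kappa\le\lambda$.

For the lower bound, $u_h\ge\max\{r^h,w_1(0)\}$ for $h\ge1$, so $\alpha-\kappa\ge\max\{\alpha-\beta,0\}$. Now suppose $0<\lambda<g(L)/(L+\mu)$. By Jensen's inequality,

$$e^{g(L)}\,\mathbb E\,e^{-\lambda(L+N)}>1.$$

This remains true when the expectation is restricted to $N\le K$, for some finite $K$. Choose $c>0$ with $u_i\ge ce^{\lambda i}$ for $0\le i<L+K$. By (6) and induction, this bound holds for all $i\ge0$. Hence $\alpha-\kappa\ge\lambda$.

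Finally, $g(L)<0$ for all $L$ if $\rho\le1$, while $g(L)>0$ for large $L$ if $\rho>1$. ∎

### 7.2 Slowly waning infectiousness

Theorem 2 suggests that the best stride maximizes $g(L)/L$. A growth rate only describes typical strides, however, and we need a statement about every large $h$. We obtain it by comparing a stretch of the descent with nearly equal strides that cover the same distance.

*Proof of Theorem 3.* Let $G(x)=-\ln(1/\rho+e^{-x})$, so that $g(L)=G(\alpha L)$. Then

$$0<G'<1,\qquad -\tfrac14\le G''<0,\qquad G(0)<0<G(\infty)<\infty.$$

Therefore $G(x)/x$ attains its maximum $\gamma>0$ on $(0,\infty)$ at a unique point $x_*$, and $\gamma=G'(x_*)$.

Put $k=1-\gamma$. The equation $\gamma=G'(x_*)$ gives $x_*=\ln\frac{\rho k}{1-k}$ and $G(x_*)=\ln(\rho k)$. Substituting into $G(x_*)=(1-k)x_*$ gives the entropy equation. Its root is unique, since the left side divided by $k$ is strictly decreasing.

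Taking $L=\lceil x_*/\alpha\rceil$ in Theorem 2 shows that $(\alpha-\kappa)/\alpha\to\gamma$. This is the first claim.

For the second claim, take $\alpha<\min(1,\beta)$ and define

$$\varphi(x)=\gamma x-G(x),\qquad\psi(h)=\ln m_h-\gamma\alpha h .$$

The function $\varphi$ is strictly convex, and $0\le\varphi(x)\le(x-x_*)^2$. Below, $o(1)$ refers to $h\to\infty$ with everything else fixed. Constants $C,C'$ depend only on $\rho$ and $\theta$.

By Section 6.3, $m_h\to\infty$ and $\Delta_h$ is bounded. So (5) gives

$$\psi(h)\le\psi(h-\Delta_h)-\varphi(\alpha\Delta_h)+o(1).\tag{14}$$

Let $B=\lceil\alpha^{-1/2}\rceil$ and $\varepsilon_\alpha=\alpha B-\ln(1-\theta^{B+1})$. Note that $\varepsilon_\alpha\to0$ as $\alpha\to0$. For a fixed integer $M>B$, apply (7) with $L=M-B$ and restrict to $N\le B$. Since $G'<1$,

$$\psi(h)\ge\psi(h-M)-\varphi(\alpha M)-\varepsilon_\alpha-o(1).\tag{15}$$

Fix $n$, follow the descent from $h$ for $n$ steps, and let $S=\alpha(h-h_n)$. By (9), $n/C\le S\le Cn$ for large $h$.

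Split $h-h_n$ into $n'=\lceil S/x_*\rceil$ integer parts that differ by at most one. Each part $M$ satisfies $|\alpha M-x_*|\le\alpha+x_*^2/S$. Also, $S/n'$ is bounded away from zero, so each part exceeds $B$ when $\alpha$ is small.

Sum (14) along the descent, and sum (15) along the parts. These give an upper and a lower bound on $\psi(h)-\psi(h_n)$. Comparing them,

$$\varphi(\alpha\Delta_h)\le\sum_{i<n}\varphi(\alpha\Delta_{h_i})\le n'\Big[\Big(\alpha+\frac{x_*^2}{S}\Big)^2+\varepsilon_\alpha\Big]+o(1)\le C'\Big(\frac1n+n\alpha^2+n\varepsilon_\alpha\Big)+o(1).$$

Let $h\to\infty$, then $\alpha\to0$, then $n\to\infty$. Since $\varphi$ is convex and vanishes only at $x_*$, the second claim follows. ∎

## 8 Extremal policies

An extremal policy can reach the middle of a list only by clearing one side of it. The following lemma shows that these delays cancel the gain from repeated strides.

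**Lemma 5.** *There is a constant $C$ such that, starting from one infected node of recency $h$, every extremal policy has value at most $Ce^{-\min(\alpha,\beta)h}$. If $\alpha<\beta$, so does every myopic policy.*

*Proof.* Number the children within each group. They are exchangeable, so we may assume that the policy queries them in numerical order.

Consider an infected node with ancestral line $v_0,\dots,v_n$ and recencies $h=j_0>\dots>j_n$. Let $v_i$ be number $t_i$ in its group, for $i\ge1$. Let $l$ be the largest $i\ge1$ such that $v_i$ had the largest recency in the frontier when it was queried. If there is no such $i$, let $l=0$.

By the time it has queried $v_n$, the policy has queried the following disjoint sets of nodes.

1. For each $i\ge1$, the first $t_i$ members of the group of $v_i$.
2. For each $i<l$, all groups of children of $v_i$ with recency above $j_l$, omitting the group of $v_{i+1}$. Any unqueried member would have been in the frontier when $v_l$ was queried. There are at least $j_i-j_l-2$ such groups.
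3. For each $i>l$, the $j_i$ groups of siblings of $v_i$ with recency below $j_i$. This holds because $v_i$ had the smallest recency in the frontier when it was queried.

Now fix $l$ and the sequences $(j_i)$ and $(t_i)$. The corresponding line exists and is infected with probability at most $p^na^{h-j_n}$. The sizes of the groups in items 2 and 3 are independent of this event and of each other. Each of these groups therefore contributes a factor $\theta$ to the expected discount. The expected benefit attributed to these data is at most

$$p^na^{h-j_n}\,\delta^{j_n}\,\delta^{t_1+\dots+t_n}\prod_{i<l}\theta^{\,j_i-j_l-2}\prod_{i>l}\theta^{\,j_i}.$$

We have $a^{h-j_n}\delta^{j_n}\le e^{-\min(\alpha,\beta)h}$. Summing over the $t_i$ turns $p^n\delta^{t_1+\dots+t_n}$ into $\rho^n$.

Given $h$, the remaining data are determined by the two finite sets $\{j_i-j_l:i<l\}$ and $\{j_i:i>l\}$. Summing over all pairs of such sets bounds the value by

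$$e^{-\min(\alpha,\beta)h}\prod_{x\ge1}(1+\rho\theta^{x-2})\prod_{x\ge0}(1+\rho\theta^x).$$

Both products converge, since $\theta<1$.

If $\alpha<\beta$, a more recent sibling has strictly larger expected immediate benefit. For a myopic policy, items 1 and 3 then hold with $l=0$, and the same bound follows. ∎

*Proof of Theorem 4.* If $\rho>1$, combine Lemma 5 with Theorem 2.

If $\rho\le1$, iterating (5) along the descent gives $m_h\le\sum_{j\ge0}r^j<\infty$. Hence $U_h=O(a^h)$ by (4). The most-recent-first policy earns at least $\delta pa^h\Pr[Z\ge1]$ on step $1$ alone. ∎

## 9 Discussion

When infectiousness decays with the age of each infection, the best contact need not be at either end of the list. The kind of ordering that is optimal depends on just two comparisons: $\alpha$ with $\beta$, and $p$ with $e^\beta-1$. The contact distribution does not move these boundaries. In the regime $\alpha<\beta$, $\rho>1$, the extremal rules that are optimal in the other models of [7] are exponentially far from optimal.

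Our conclusions concern large recencies in a stylized model, and several questions remain. When $\rho=1$ and $\alpha\le\beta$, we have determined only the order of $\Delta_h$. For fixed parameters with $\rho>1$, we do not know whether $\Delta_h$ is eventually constant, and we have no general formula for $\kappa$. It would also be interesting to know whether a similar threshold appears when the infection keeps spreading during tracing, as in [8].

## Appendix: Ordering types of the same span

Raising a node's recency by one has two effects on its children: all spans increase, and one new group appears. We bound the two effects separately.

*Proof of Theorem 5.* Let $\zeta=(1+\rho a)/(1+\rho a^2)$. Then

$$1-a\zeta=\frac{1-a}{1+\rho a^2}>0,\qquad \zeta-\rho a(1-a\zeta)=1 .$$

We claim that $X_{i,\Delta+1}\preceq\zeta X_{i,\Delta}$ for $\Delta\ge1$. Fix $z\ge0$ and write $f=f_i(a^{\Delta+1}z)$. By (2), it suffices to show that $\zeta f_i(a^\Delta z/\zeta)\ge f$ whenever $f\ge z$. Since $f_i$ is $\rho$-Lipschitz,

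$$\zeta f_i(a^\Delta z/\zeta)\ge\zeta f-\rho a^\Delta z(1-a\zeta)\ge\big(\zeta-\rho a(1-a\zeta)\big)f=f .$$

This proves the claim. The variables of the new group are at most $s(h,1)$, so $Y_{h+1}\preceq\max\{\zeta Y_h,\ s(h,1)\}$. Therefore

$$w_{h+1}(z/a)\le\zeta\,w_h\big(z/(a\zeta)\big)+\rho\big(s(h,1)-z/a\big)_+\le\zeta w_h(z)+\rho f_h(z).$$

The last step uses $a\zeta<1$, together with the fact that $s(h,1)>z/a$ implies $s(h,1)=f_h(a\,s(h,1))\le f_h(z)$. It follows that

$$a f_{h+1}(z/a)\le\big(\max\{\delta,a\zeta\}+\rho a\big)f_h(z).\tag{16}$$

The hypothesis says that $\delta\le(1-a)/2$, so $\rho\le(1-a)/(1+a)$. Hence $\rho a<1/2<1-\delta$. Also $\rho a(1+\rho a^2)<\rho(1+a)\le1-a$, which means that $\rho a<1-a\zeta$. So the factor in (16) is less than one.

Define $F_h(x)=a^hf_h\big(x/(pa^h)\big)$. These functions are non-increasing, and (16) shows that $F_{h+1}<F_h$ pointwise. By (1), $\nu(h,\Delta)$ is the unique solution of $x=pa^\Delta F_h(x)$. Therefore $\nu(h+1,\Delta)<\nu(h,\Delta)$. ∎
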